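# Anti-Jamming Frequency Hopping without Pre-shared Secrets or Feedback: The Long-Packet Capacity against a Half-Duplex Jammer

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Uncoordinated frequency hopping (UFH) needs no pre-shared secret, but it guarantees at most $k_sk_r/(4k_j)$ packets per timeslot when the sender, receiver and jammer use $k_s$, $k_r$ and $k_j$ channels. Without feedback, such a loss looks unavoidable, because the jammer can run the receiver's algorithm. We show that it can be avoided. Our jammer is adaptive and computationally unbounded, and reads $k_e$ of the $n$ channels in each slot. It does not forge packets, react within a slot, or observe the receiver. Capacity is measured in the limit of long packets.

For a half-duplex jammer, which cannot read a channel while jamming it, we determine the capacity for all parameters. If $k_e+k_j<n$, it is $\min\{k_s,k_r\}(1-k_j/n)$, the same as with an unlimited shared secret. Otherwise it is the UFH rate. In our protocol, sustained jamming destroys the jammer's credentials and gives the receiver new ones. For a full-duplex jammer, the capacity is the value of an explicit linear program whenever $n>(k_e+k_r)(k_e+k_j)$. If $k_e\le k_j$, it tends to $\min\{k_r,\,k_s/(1+\lfloor k_e/k_r\rfloor)\}$ as $n\to\infty$. The protocols need very long packets and blocks, and are not practical as they stand.

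***Index Terms*—** Anti-jamming, uncoordinated frequency hopping, capacity, traitor tracing, secret sharing.

## I. Introduction

Frequency hopping defeats a jammer when the two endpoints share a hopping sequence that the jammer does not know. UFH [2], [3] removes the shared secret by letting the endpoints hop independently. The price is that they seldom meet. On a narrow band most meetings are jammed, and on a wide band few meetings occur. With two-way communication, this price can be paid once, to agree on a key. A sender that receives nothing, such as a broadcaster, appears to pay it forever.

Wang, Xu, Ren and Li [1] studied this one-way setting and asked for the optimal way to hop. They let the receiver learn, and proved that it does almost as well as the best fixed set of channels. They also observed that protecting feedback to the sender is the original problem over again. Their guarantee is relative to a given sender, so it leaves the basic question open: *what throughput can the best sender and receiver guarantee with no secret and no feedback?*

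There is a strong reason to expect a poor answer. A jammer that reads at least as many channels as the receiver can keep silent and run the receiver's algorithm. Any hopping key that reliably reaches the receiver then reaches the jammer too. This argument, however, only says what the jammer can learn before it acts. Its jamming is visible to the receiver, and the sender can arrange in advance that the jamming carries information.

Our results assume long packets and a jammer that only erases, does not react within a slot, and does not observe the receiver. The contributions are as follows.

1. We determine the capacity against a half-duplex jammer for all parameters (Theorem 4). If a single channel per slot is neither read nor jammed, the capacity equals that of coordinated hopping with a perfect secret. This holds even if the jammer reads many more channels than the receiver. If there is no such channel, no protocol beats UFH. For example, take $k_s=k_r=1$ and $k_e=k_j\ge1$. The capacity is $1/(4k_j)$ at $n=2k_j$, the band size recommended in [1], and it exceeds $1/2$ at $n=2k_j+1$.

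2. We determine the capacity against a full-duplex jammer when $n>(k_e+k_r)(k_e+k_j)$, and bound it for smaller $n$ (Theorem 5). In the first case it depends on $k_e$ only through $\lfloor k_e/k_r\rfloor$, the number of whole receivers that the jammer can emulate. The converse uses a chain of emulated receivers, each jammed by its predecessors.

**Organization.** Section II gives the model and Section III the protocol. Section IV proves the capacity theorems, and Section V evaluates them numerically. Section VI discusses related work and Section VII concludes. The protocol is analyzed in Appendix A.

## II. Network Models and Problem Formulation

### A. System Model

There are $n$ orthogonal channels and a common clock. Let $1\le k_s,k_r\le n$, and write $[n]=\{1,\dots,n\}$. In slot $t$, the sender chooses a set $S_t$ of at most $k_s$ channels and puts a $b$-bit packet on each. The receiver chooses a set $R_t$ of at most $k_r$ channels. If $J_t$ is the jammed set, the receiver obtains the packets on $(S_t\cap R_t)\setminus J_t$. It cannot tell a jammed channel from an idle one.

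The protocol is public, and the two nodes have independent private coins. The sender observes nothing.

### B. Attack Model

Let $0\le k_j<n$ and $0\le k_e\le n$. In slot $t$, the jammer jams a set $J_t$ of at most $k_j$ channels and reads a set $E_t$ of at most $k_e$ channels. Both sets are chosen from its earlier observations and its own coins. After the slot it learns all of $S_t$, and the contents of the packets on $S_t\cap E_t$. It has unlimited computing power.

*1) Half-duplex jammer:* We require $E_t\cap J_t=\emptyset$. A jammed packet is lost to everyone, but the jammer may read some channels while it jams others.

*2) Full-duplex jammer:* The sets $E_t$ and $J_t$ may overlap.

**Discussion.** As in [1], the jammer cannot sense and then jam within one slot, and forged packets are assumed to be filtered out separately. The receiver is passive, so the jammer does not learn $R_t$. Our lower bounds hold even if the jammer knows the message. Our upper bounds use jammers that do not know it.

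### C. The Problem Formulation

A code of length $T$ consists of sender and receiver strategies for delivering a uniformly random message in $T$ slots. A rate $\rho$, in packets per slot, is *achievable* if, for every sufficiently large $b$, there are codes of lengths $T\to\infty$ that carry at least $\rho bT$ bits with error probability tending to zero uniformly over jammers. The supremum of achievable rates is $C_{\rm H}$ for half-duplex jammers and $C_{\rm F}$ for full-duplex jammers. Clearly $C_{\rm F}\le C_{\rm H}$.

Two quantities describe the answers. The first is the best rate guaranteed by independent hopping:

$$U=\max_{p,q}\ \min_{|J|=k_j}\ \sum_{f\notin J}p_fq_f, \tag{1}$$

where $p,q\in[0,1]^n$ satisfy $\sum_f p_f\le k_s$ and $\sum_f q_f\le k_r$. The second is

$$V_m=\max_P\ \min_{0\le i\le m}\ \min_{\phi}\ \mathbb E_P\big|(S\cap R^i)\setminus\phi(R^0,\dots,R^{i-1})\big|. \tag{2}$$

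Here $P$ ranges over distributions of tuples $(S,R^0,\dots,R^m)$ of channel sets with $|S|\le k_s$ and $|R^i|\le k_r$. The map $\phi$ takes values in sets of at most $k_j$ channels. Thus $V_m$ is the value of a finite zero-sum game, and hence of a linear program. Independent uniform choices show that $V_m>0$. We put

$$m=\Big\lfloor\frac{k_e}{k_r}\Big\rfloor,\qquad \bar m=\Big\lfloor\frac{k_e}{k_r}\cdot\frac{n}{n-k_e-k_j}\Big\rfloor\quad(\text{when }k_e+k_j<n).$$

## III. The Proposed Approach: Making the Jammer Deliver the Key

### A. Solution Overview

Assume $k_e+k_j<n$, and consider first a half-duplex jammer.

The sender begins by scattering $N$ *kits* over random channels. The jammer collects a set $Y$ of them. The receiver may collect far fewer, but it probably gets some kit $x\notin Y$. The sender knows neither $x$ nor $Y$.

The remaining time is divided into epochs. To follow the sender through an epoch one needs a *pass*. There is a pass for every nonempty set $Q$ of kits, and kit $x$ contains the first pass for $\{x\}$. A pass is renewed by hearing enough packets of the current epoch. Heavy jamming therefore prevents every renewal, including the jammer's own.

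Each pass omits a few slots. A jammer that jams heavily must behave differently on the slots that one of its passes $Q$ lists and on those that it omits. Kit $x$ tells the receiver where to measure this difference. The measurements spell out the channels on which the next pass for $Q\cup\{x\}$ will be sent.

So each heavily jammed epoch forces the jammer to move to larger sets. Its sets must stay inside $Y$, while the receiver can always add $x$. After at most $|Y|$ such epochs the jammer has no pass, and the receiver still has one.

A full-duplex jammer never loses a pass. Against it, we grade the passes into levels, with a top level that it cannot reach. Whenever it jams the receiver's level heavily, the receiver moves up.

### B. Hopping Plans and Passes

One construction covers both cases. It uses a number $N$ of setup slots, a kit size $a$, a top level $m_0$, a family $\mathcal Q$ of subsets of $[N]$, and a distribution $P$ on tuples $(S,R^0,\dots,R^{m_0})$. These are given in Table I, where $k=\min\{k_s,k_r\}$.

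**TABLE I. The two schemes.**

| | Scheme H (half-duplex) | Scheme F (full-duplex) |
|---|---|---|
| Kit size $a$ | $1$ | chosen in Lemma 7 |
| Top level $m_0$ | $0$ | $\bar m$ |
| Family $\mathcal Q$ | all nonempty sets, each of level $0$ | sets of size $(i+1)a$, of level $i$, for $0\le i\le\bar m$ |
| Distribution $P$ | $S=R^0$, a uniform $k$-set | a maximizer for $V_{\bar m}$ |
| Target rate $v$ | $k(1-k_j/n)$ | $V_{\bar m}$ |
| Pads | independent and uniform | zero |

In both schemes $v\le k_r$, and

$$\mathbb E_P\big|(S\cap R^i)\setminus\phi(R^0,\dots,R^{i-1})\big|\ge v\quad\text{for all }i\le m_0\text{ and all }\phi. \tag{3}$$

List $\mathcal Q$ as $Q_1,\dots,Q_D$ in order of nondecreasing level. A *link* is a pair $(Q,X)$ with $Q\in\mathcal Q$, $|X|=a$, $X\cap Q=\emptyset$ and $Q\cup X\in\mathcal Q$. Let $\Lambda$ be the number of links.

There are $M$ epochs. Each has $W$ *data slots*, followed by $\ell$ slots for each link. The *plan* of an epoch consists of three independent parts.

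1. *Hops.* Each data slot $t$ gets an independent tuple $\theta_t=(S_t,R^0_t,\dots,R^{m_0}_t)\sim P$.
2. *Addresses.* Each link gets an independent uniform address in $[n]^\ell$, written with $B=\ell\lceil\log_2 n\rceil$ bits.
3. *Placement.* For each link $\lambda$, each $j\in[B]$ and each $\beta\in\{0,1\}$, there is a *group* $G_{\lambda,j,\beta}$ of $r$ data slots. The groups are disjoint and are placed uniformly at random. The remaining data slots form the *bulk*.

Every data slot has a *cut*. Bulk slots have cut $D$. For $\lambda=(Q_c,X)$, the slots of $G_{\lambda,j,\beta}$ have cut $c$ if $\beta$ is the $j$-th bit of the address of $\lambda$, and cut $c-1$ otherwise.

The plan determines two kinds of data.

- The *schedule* of a set $Q_c$ of level $i$ lists the slots $t$ of cut at least $c$, together with $R^i_t$.
- The *sheet* of an $a$-set $X$ lists the labelled groups of all links $(Q,X)$, together with $\theta_t$ for their slots. It does not give their cuts.

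The plans $\omega_1,\dots,\omega_M$ are independent. Let $L_{e,Q}$ be the schedule of $Q$ in epoch $e$, encoded with a fixed number of bits. Take pads $A^u_{e,Q}$ of that length for $e<u\le M$, and let $A_e=(A^u_{e,Q})_{u>e,\,Q\in\mathcal Q}$. The *pass* for $Q$ in epoch $e$ is

$$K_{e,Q}=\Big(L_{u,Q}\oplus A^u_{e,Q}\oplus\cdots\oplus A^u_{u-1,Q}\Big)_{u=e}^{M}. \tag{4}$$

Its first component is $L_{e,Q}$ itself. Together, $K_{e,Q}$ and $A_e$ determine $K_{e+1,Q}$. The objects $A_M$ and $K_{M+1,Q}$ are empty. The *kit* of an $a$-set $X$ consists of its sheets for all epochs and the pass $K_{1,X}$.

### C. The Protocol

We use threshold secret sharing [19]. In a sharing with threshold $h$, any $h$ shares determine the secret, and the distribution of fewer shares does not depend on the secret. Every sharing uses fresh coins. For an accuracy parameter $\delta$, and $\ell$ a multiple of $2n$, put

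$$h_1=\frac{(2k_e+1)\ell}{2n},\qquad h_2=\lceil (v-2\delta)W\rceil.$$

**Algorithm 1: The sender, for one block**

1. Share each kit $X$ among the setup packets $x\in X$, with threshold $a$. In slot $x\in[N]$, send setup packet $x$ on a uniformly random channel.
2. For $e=1,\dots,M$:
   - For each data slot, prepare numbered packets carrying payload, $k$ of them in Scheme H and $k_s$ in Scheme F. In Scheme H, also share $A_e$ among these $kW$ packets, with threshold $h_2$.
   - In data slot $t$, send its first $|S_t|$ packets on the channels of $S_t$, in increasing order.
   - For each link $(Q,X)$, share $K_{e+1,Q\cup X}$ among $\ell$ packets, with threshold $h_1$. Send one in each of the link's slots, on the channel given by its address.

**Algorithm 2: The receiver, for one block**

1. In each setup slot, listen on a fresh uniformly random $k_r$-set. Reconstruct every kit that can be reconstructed.
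2. For $e=1,\dots,M$:
   - Among the passes held for epoch $e$, choose one of highest level $i$. If there is none, give up the block.
   - Listen on $R^i_t$ in every data slot for which this pass or a held sheet gives it. Record the number of packets obtained.
   - For each link $\lambda=(Q,X)$ whose kit $X$ is held, guess address bit $j$ to be the $\beta$ for which $G_{\lambda,j,\beta}$ yielded fewer packets. Break ties arbitrarily. Listen on the guessed channels in the link's slots, and reconstruct its pass if $h_1$ shares arrive.
   - If $A_e$ is known, renew all held passes for epoch $e+1$.

A wrong guess can cost shares, but it cannot produce a false pass, since packets are not forged. A block has $T_0=N+M(W+\Lambda\ell)$ slots. Everything other than payload occupies at most $b_0$ bits of a packet, where $b_0$ does not depend on $b$.

**Theorem 1:** Let $k_e+k_j<n$ and $0<\delta<\min\{1,v\}/3$. The parameters can be chosen so that the following holds for every payload, against every half-duplex jammer in Scheme H and every full-duplex jammer in Scheme F. With probability at least $1-2\delta$, the receiver obtains at least

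$$\frac{1-\delta}{1+\delta}\,(v-3\delta)\,T_0$$

payload packets in the block.

*Proof:* See Appendix A. ■

## IV. Performance Analysis

We first relate packet counts to capacity. The lemma applies to either class of jammers, with $C$ the corresponding capacity.

**Lemma 2:** (a) Suppose that every code of length $T$ admits a jammer under which the expected number of received packets is at most $wT$. Then $C\le w$.

(b) Suppose that a block protocol of length $T_0$, with headers independent of $b$, delivers at least $G$ numbered payloads with probability at least $1-\epsilon$, for every payload and every jammer. Then $C\ge(1-\epsilon)G/T_0$.

*Proof:* (a) Condition on the receiver's coins. Its observation in a slot is described by $k_r$ bits saying which channels delivered, followed by the delivered packets. Its observations therefore have entropy at most $k_rT+bwT$. Fano's inequality gives $\rho\le w+k_r/b$ for every achievable $\rho$ and all large $b$.

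(b) Repeat the block $\nu$ times with fresh coins. Each block succeeds with conditional probability at least $1-\epsilon$ given the past. For $\epsilon'>\epsilon$, at least $g=\lfloor(1-\epsilon')\nu G\rfloor$ of the $L\le k_s\nu T_0$ payloads then arrive, with probability tending to one.

Let $q=2^{b-b_0}$. Greedily choose words of length $L$ over $q$ symbols so that no two agree in $g$ positions. Each word excludes at most $2^Lq^{L-g}$ words, so we obtain at least $q^g2^{-L}$ codewords. Any $g$ payloads identify the codeword, which carries at least $g(b-b_0)-L$ bits. Divide by $b\nu T_0$, and take $\nu$ and $b$ large. ■

### A. A Jammer That Covers the Band

**Theorem 3:** We always have $C_{\rm F}\ge U$. If $k_e+k_j\ge n$, then $C_{\rm H}=C_{\rm F}=U$. For $k_j\ge1$ we have $U\le k_sk_r/(4k_j)$, with equality if $k_s,k_r\le2k_j\le n$.

*Proof:* Take optimal $p,q$ in (1). They are the marginals of random sets of sizes at most $k_s$ and $k_r$. Let the nodes draw such sets independently in every slot. The expected number of received packets in a slot, given the past, is at least $U$. The Azuma–Hoeffding inequality and Lemma 2(b) give $C_{\rm F}\ge U$.

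Now let $k_e+k_j\ge n$, and fix a code. Consider a jammer that jams $k_j$ channels and reads all the others. The set $R_t$ is a function of this jammer's past view and the receiver's coins. Those coins are independent of the message, the sender's coins and the jammer's view. So $S_t$ and $R_t$ are independent given that view. The jammer computes their conditional marginals and uses a minimizing $J$ in (1). Lemma 2(a) gives $C_{\rm H}\le U$.

Finally, let $y^2$ be the $k_j$-th largest product $p_fq_f$. By Cauchy–Schwarz, $\sum_f\sqrt{p_fq_f}\le\sqrt{k_sk_r}$. After the $k_j$ largest products are removed, the rest sum to at most

$$y\big(\sqrt{k_sk_r}-k_jy\big)\le \frac{k_sk_r}{4k_j}.$$

Uniform hopping on $2k_j$ channels attains this bound under the stated condition. ■

### B. Half-Duplex Jammers

**Theorem 4:** For all parameters,

$$C_{\rm H}=\begin{cases}\min\{k_s,k_r\}\,\big(1-k_j/n\big),& k_e+k_j<n,\\[2pt] U,& k_e+k_j\ge n.\end{cases}$$

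In the first case, a shared secret and feedback would not increase the capacity.

*Proof:* The second case is Theorem 3. In the first case, Scheme H, Theorem 1 and Lemma 2(b) give the lower bound as $\delta\to0$.

For the upper bound, jam a fresh uniform $k_j$-set in every slot. Since $|S_t\cap R_t|\le k$, at most $k(1-k_j/n)$ packets per slot arrive in expectation. This count is unaffected by feedback or a shared secret. So is the proof of Lemma 2(a), once the secret is included among the receiver's coins. ■

### C. Full-Duplex Jammers

**Theorem 5:** If $k_e+k_j<n$, then $V_{\bar m}\le C_{\rm F}\le V_m$. In particular,

$$C_{\rm F}=V_{\lfloor k_e/k_r\rfloor}\qquad\text{whenever } n>(k_e+k_r)(k_e+k_j).$$

*Proof:* Scheme F, Theorem 1 and Lemma 2(b) give the lower bound.

For the upper bound, apply the minimax theorem to (2). There are weights $\alpha_0,\dots,\alpha_m\ge0$ summing to one, and random maps $\Phi_0,\dots,\Phi_m$, such that every fixed tuple satisfies

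$$\sum_{i=0}^m\alpha_i\,\mathbb E\big|(S\cap R^i)\setminus\Phi_i(R^0,\dots,R^{i-1})\big|\le V_m. \tag{5}$$

Fix a code. Imagine one run of the sender, heard by $m+1$ copies of the receiver with independent coins. In slot $t$, copy $i$ chooses a set $R^i_t$. It suffers its own jamming set $\Phi_{i,t}(R^0_t,\dots,R^{i-1}_t)$, where $\Phi_{i,t}$ is a fresh sample of $\Phi_i$. Summing (5) over the slots shows that some copy $i$ receives at most $V_mT$ packets in expectation.

A real full-duplex jammer can run copies $0,\dots,i-1$. It reads their channels, of which there are at most $ik_r\le k_e$, and deletes for each copy the packets that its imagined jamming would erase. On the air it jams $\Phi_{i,t}(R^0_t,\dots,R^{i-1}_t)$. The sender observes nothing, so the real receiver has exactly the law of copy $i$. Lemma 2(a) gives $C_{\rm F}\le V_m$.

For the last claim, note that $k_e+1\le(m+1)k_r\le k_e+k_r$. Hence

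$$(m+1)k_r(n-k_e-k_j)-k_en\ \ge\ n-(k_e+k_r)(k_e+k_j).$$

When the right side is positive, $\bar m=m$. ■

**Corollary 6:** Let $k_e\le k_j$, and put $V^*=\min\{k_r,\,k_s/(m+1)\}$. Then $C_{\rm F}\le V^*$ whenever $k_e+k_j<n$. If $n>(k_e+k_r)(k_e+k_j)$, then also

$$C_{\rm F}\ge\Big(1-\frac{k_j}{n-k_e}\Big)V^*.$$

In particular, $C_{\rm F}\to V^*$ as $n\to\infty$ with the other parameters fixed.

*Proof:* In (2), take $\phi=R^0\cup\dots\cup R^{i-1}$, which has at most $mk_r\le k_j$ elements. The resulting sets $(S\cap R^i)\setminus\phi$ are disjoint subsets of $S$. So $V_m\le k_s/(m+1)$, and trivially $V_m\le k_r$.

For the lower bound, let $S$ be a uniform set of size $\min\{k_s,(m+1)k_r\}$. Split it uniformly into parts $R^0,\dots,R^m$ whose sizes differ by at most one, with the sizes assigned in random order. Each part has size at most $k_r$ and mean size $V^*$. Given the sizes and the earlier parts, $R^i$ is uniform among at least $n-k_e$ remaining channels. Each of its elements is therefore jammed with probability at most $k_j/(n-k_e)$. Apply Theorem 5. ■

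### D. Parameter Analysis

*1) Number of channels:* For UFH with $k_s,k_r\le2k_j$, there is no benefit in going beyond $2k_j$ channels. For $C_{\rm H}$, every additional channel helps once $n>k_e+k_j$, provided $k_j\ge1$.

*2) Number of receivers:* The sender's behavior does not depend on the receivers. By a union bound, the same rates are achieved simultaneously for any fixed number of them. Each must listen from the start of a block.

*3) Block and packet length:* For fixed $n,k_s,k_r,k_e,k_j$, Appendix A allows $N=O(\log(1/\delta))$. Then $T_0$ and $b_0$ are polynomial in $1/\delta$. The degree depends on the channel parameters and is large, because the number of passes is exponential in $N$.

## V. Numerical Results

Table II evaluates the theorems for $k_s=k_r=3$ and $k_j=7$, the values used in the simulations of [1], with $k_e=7$. The entries come from the formulas above and are not simulated.

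**TABLE II. Packets per slot.**

| $n$ | UFH rate $U$ | $C_{\rm H}$ | $C_{\rm F}$ |
|---|---|---|---|
| $14$ | $9/28$ | $9/28$ | $9/28$ |
| $15$ | $9/28$ | $1.6$ | between $9/28$ and $1$ |
| $150$ | $9/28$ | $2.86$ | between $0.95$ and $1$ |
| $\to\infty$ | $9/28$ | $3$ | $1$ |

Here the fifteenth channel multiplies the half-duplex capacity by almost five.

## VI. Related Work

### A. Anti-jamming communication without pre-shared secrets

Strasser et al. introduced UFH [2] and studied its efficiency [3]. Pöpper et al. [4] developed a direct-sequence counterpart for broadcast. Wang et al. [1] added learning at the receiver, and our system model follows theirs. The closest protocol that we know is USD-FH [5], which discloses a hopping seed in an uncoordinated way and gains when the receiver catches the seed and the jammer misses it. Our setup phase uses that idea. Our guarantee does not require the jammer to miss any particular seed.

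Other strong guarantees use resources that are absent here. Dolev et al. [6] establish keys among nodes that both send and receive. Emek and Wattenhofer [7] approach the full rate against a scanning jammer by using shared randomness. Wiese and Papadimitratos [8] show that keyless and keyed capacities coincide in an additive-noise model when the sender has more power than the jammer. Their main model has a receiver that hears every frequency and a jammer that hears none. Zhang et al. [9] treat adversaries that read and jam some of several parallel links, again with a receiver that sees every link. We know of no earlier determination of the one-way keyless capacity when a reading jammer can emulate a receiver of limited bandwidth.

### B. Insider jamming and traitor tracing

Broadcast schemes against insider jammers [10]–[12] distribute keys in advance, and the adaptive scheme of [11] uses reports from receivers. Traitor tracing [13] identifies the keys inside a pirate decoder. Its dynamic form [14] relies on the sender observing the pirate.

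Our cuts are an instance of the hybrid argument used in black-box tracing [15], [16]. The idea that misuse of a key should expose a secret comes from digital signets [17] and leakage-deterring cryptosystems [18]. The new step is to combine these ideas in a one-way protocol. The sender fixes every tracing query in advance, the jammer answers by jamming, and only the receiver needs the answer.

## VII. Conclusion

With long packets, a half-duplex erasing jammer that leaves even one channel unread and unjammed gains nothing from the absence of a shared secret and feedback. A full-duplex jammer can gain, and for large enough $n$ the resulting capacity is given by (2). Three questions remain open: the exact full-duplex capacity when $k_e+k_j<n\le(k_e+k_r)(k_e+k_j)$, the capacity at a fixed packet length, and whether these rates can be approached with short blocks.

## Appendix A: Proof of Theorem 1

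Fix the payload and the jammer's coins, so that the jammer is deterministic. We may assume that it reads exactly $k_e$ channels in every slot. This is possible for both types because $k_e+k_j<n$, and extra observations can be ignored.

We use two forms of Hoeffding's inequality [20]. Suppose $r$ variables lie in fixed intervals of length $w$, and each has nonnegative conditional mean given the past. Then their average is below $-\tau$ with probability at most $\exp(-2r\tau^2/w^2)$. The same bound holds for each tail of the deviation of a sample mean, when $r$ values are drawn without replacement from a population in an interval of length $w$.

### A. Setup and parameters

Let $Y\subseteq[N]$ be the set of setup packets read by the jammer. Call a setup packet *private* if the receiver obtains it and the jammer does not read it. Call $Y$ *admissible* if $|Y|\le N-a$ and, in Scheme F, also $|Y|<(\bar m+1)a$.

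If $Y$ is admissible, then $(Q,X)$ is a link for every $Q\in\mathcal Q$ with $Q\subseteq Y$ and every $a$-set $X$ disjoint from $Y$. At least one such $X$ exists.

**Lemma 7:** One can choose $N=O(\log(1/\delta))$ and $a$ so that, with probability at least $1-\delta$, the set $Y$ is admissible and there is an $a$-set $X^*$ of private packets.

*Proof:* Given the past, a setup packet is read with probability $k_e/n$. It is private with probability at least

$$\pi=\frac{k_r(n-k_e-k_j)}{n^2}>0.$$

In Scheme H, it suffices that $(1-\pi)^N\le\delta$. In Scheme F, $\bar m=\lfloor k_e/(n\pi)\rfloor$. So we can choose $\pi'$ with $k_e/(n(\bar m+1))<\pi'<\pi$, and set $a=\lceil\pi'N\rceil$. Except with probability exponentially small in $N$, there are at least $a$ private packets and $|Y|<(\bar m+1)a$. The first of these events implies $|Y|\le N-a$. ■

These choices determine $D$ and $\Lambda$. Put

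$$M=\lceil N/\delta\rceil,\qquad \tau=\frac{\delta}{2D+3},\qquad \epsilon_0=\frac{\delta}{M\,2^N(N+1)}.$$

Choose $\ell$, and then $r$, so that

$$2\Lambda\exp\Big(-\frac{\ell}{2n^2}\Big)+4(m_0+1)(\Lambda B+1)\exp\Big(-\frac{2r\tau^2}{k_r^2}\Big)\le\epsilon_0. \tag{6}$$

Finally, choose $W$ so large that the bulk has at least $r$ slots, at most $\delta W/k_r$ data slots lie outside the bulk, and $N+\Lambda\ell\le\delta W$. Then $T_0\le(1+\delta)MW$.

### B. One epoch

Fix an admissible $Y$ and a family $\mathcal F\subseteq\{Q\in\mathcal Q:Q\subseteq Y\}$. For a plan $\omega$, let $Z=Z_{Y,\mathcal F}(\omega)$ consist of the sheets of all $X\subseteq Y$ and the schedules of all $Q\in\mathcal F$. A link $(Q,X)$ is *open* if $Q\in\mathcal F$ and $X\subseteq Y$. Otherwise it is *closed*.

Write $g^i_t=|(S_t\cap R^i_t)\setminus J_t|$ for the gain of level $i$ in data slot $t$. The epoch is *good for* $(Y,\mathcal F)$ if both of the following hold.

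- **(G1)** For every closed link, fewer than $h_1$ shares are read by the jammer, and at least $h_1$ shares are unjammed.
- **(G2)** For every level $i$ whose average gain on the bulk is less than $v-\delta$, there is $Q\in\mathcal F$ of level at least $i$ with the following property. For every $a$-set $X$ disjoint from $Y$ and every $j$, the group of $(Q,X)$ labelled by the true $j$-th address bit has strictly smaller total gain $g^i$ than the other group for $j$.

**Lemma 8:** Suppose that the jammer's actions are functions of $Z$ and of the channels used by the sender earlier in the epoch. Then the epoch is good with probability at least $1-\epsilon_0$.

*Proof:* We treat (G1) in one step and (G2) in three.

*Step 1: Closed links.* Fix a closed link $(Q_c,X)$. We claim that its address is uniform given $Z$, the hops and all other addresses. Consider replacing its address by any other.

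- If $Q_c\notin\mathcal F$, keep the placement. Some cuts change between $c-1$ and $c$. This affects only the schedule of $Q_c$, so $Z$ is unchanged.
- If $Q_c\in\mathcal F$, then $X\not\subseteq Y$. Swap the two groups for each changed bit. Every slot keeps its cut and only the sheet of $X$ changes, so $Z$ is again unchanged.

Both operations are bijections between equally likely plans, which proves the claim.

Given the past, each share of this link is therefore read with probability $k_e/n$, and is unjammed with probability at least $(k_e+1)/n$. The ratio $h_1/\ell$ lies midway between these values. So (G1) fails with probability at most $2\Lambda\exp(-\ell/(2n^2))$.

*Step 2: Groups are fair samples.* Regard the bulk as one more group. Call a group *hidden* if it is the bulk or belongs to a link $(Q,X)$ with $X\not\subseteq Y$.

The *rank* of a slot is the number of schedules in $\mathcal F$ that list it. Put $s=|\mathcal F|$. The schedules list nested sets of slots, so a slot of rank $\sigma$ is listed by exactly the first $\sigma$ members of $\mathcal F$. Let $H_\sigma$ be the union of the hidden groups of rank $\sigma$.

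The bulk has rank $s$. If $Q$ is the $\sigma$-th member of $\mathcal F$ and $X\cap Y=\emptyset$, then the true-bit groups of $(Q,X)$ have rank $\sigma$, and its other groups have rank $\sigma-1$. By admissibility, each of $H_0,\dots,H_s$ thus has at least $r$ slots. Let $\mu^i_\sigma$ be the average of $g^i_t$ over $H_\sigma$.

Condition on the hops, the addresses and $Z$. This fixes the jammer's actions and all gains. Given the hops and addresses, knowing $Z$ is equivalent to knowing the non-hidden groups and the rank of every slot. So the hidden groups of rank $\sigma$ form a uniformly random partition of $H_\sigma$ into parts of the prescribed sizes. Sampling without replacement gives

$$\big|\text{average of } g^i_t \text{ over } G-\mu^i_\sigma\big|\le\tau \tag{7}$$

for every level $i$ and every hidden group $G$, where $\sigma$ is the rank of $G$. The failure probability is at most $2(m_0+1)(2\Lambda B+1)\exp(-2r\tau^2/k_r^2)$.

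*Step 3: A baseline.* Fix a level $i$, and let $\sigma_i$ be the number of members of $\mathcal F$ of level less than $i$. Condition now only on the addresses and the placement. This fixes $H=H_{\sigma_i}$.

For $t\in H$, put $\xi_t=(R^0_t,\dots,R^{i-1}_t)$. Then $Z$ is determined by the $\xi_t$ for $t\in H$ and the $\theta_t$ for $t\notin H$. Define

$$\psi(\xi)=\min_{|J|\le k_j}\mathbb E_P\big[\,|(S\cap R^i)\setminus J|\ \big|\ (R^0,\dots,R^{i-1})=\xi\,\big].$$

By (3), the independent variables $\psi(\xi_t)\in[0,k_r]$ have mean at least $v$.

Next condition also on all $\xi_t$ with $t\in H$ and all $\theta_t$ with $t\notin H$. The remaining hops are still independent, and $J_t$ depends only on earlier ones. So for $t\in H$, the conditional mean of $g^i_t$ given the past is at least $\psi(\xi_t)$. Two applications of Hoeffding's inequality give

$$\mu^i_{\sigma_i}\ge v-2\tau, \tag{8}$$

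except with probability $2\exp(-2r\tau^2/k_r^2)$ for each $i$.

*Step 4: A gap.* Assume (7) and (8), and suppose that level $i$ has bulk average less than $v-\delta$. Then $\mu^i_s<v-\delta+\tau$, and hence

$$\mu^i_{\sigma_i}-\mu^i_s>\delta-3\tau=2D\tau.$$

Since $s\le D$, some $\sigma$ with $\sigma_i<\sigma\le s$ satisfies $\mu^i_{\sigma-1}-\mu^i_\sigma>2\tau$. The $\sigma$-th member $Q$ of $\mathcal F$ has level at least $i$, and (7) shows that it has the property in (G2). The failure probabilities sum to the left side of (6). ■

### C. What the real jammer knows

In Scheme H, call an epoch a *strike* if fewer than $h_2$ of its data packets are unjammed. In Scheme F, no epoch is called a strike. Let $d_e$ be the number of strikes before epoch $e$, and put

$$\mathcal F_e=\{Q\in\mathcal Q:\ Q\subseteq Y,\ |Q|>d_e\}.$$

The jammer's view $\mathcal H_e$ before epoch $e$ determines $Y$ and $\mathcal F_1,\dots,\mathcal F_e$. Call a value of this view *regular* if $Y$ is admissible and, in each epoch $e'<e$, the jammer read fewer than $h_1$ shares of each link that is closed for $(Y,\mathcal F_{e'})$.

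Let $\Xi_e$ consist of the plans $\omega_u$ for $u>e$, the pads $A_u$ for $u\ge e$, and the sharing coins of epoch $e$. It is independent of $\omega_e$, and it determines the contents of all packets prepared for epoch $e$.

**Lemma 9:** For every regular view $\eta$, the probability $\Pr[\mathcal H_e=\eta\mid\omega_e,\Xi_e]$ depends on $\omega_e$ only through $Z_{Y,\mathcal F_e}(\omega_e)$.

*Proof:* The jammer is deterministic, so $\eta$ fixes its actions. The event $\mathcal H_e=\eta$ says that the sender's earlier channels, and a *fixed* collection of shares, take the values recorded in $\eta$. Those channels do not involve $\omega_e$ or any pad.

Condition on the setup channels, all plans and all pads, and average over the coins of the earlier sharings. The sharings are independent. One that was read below its threshold contributes a factor that does not depend on its secret. In a strike, the half-duplex jammer reads only unjammed packets, so that epoch's pad is read below its threshold. By regularity, the only secrets that can affect the probability are therefore:

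- the kits $X\subseteq Y$;
- the pads $A_{e'}$ of epochs $e'<e$ that are not strikes;
- the passes carried by open links of epochs before $e$.

Every pass $K_{e',Q}$ in this list has $e'\le e$ and $Q\in\mathcal F_{e'}$. For a kit this holds because $d_1=0$. For an open link $(Q',X)$ of epoch $e'-1$, it holds because $Q'\cup X\subseteq Y$ and

$$|Q'\cup X|\ge|Q'|+1>d_{e'-1}+1\ge d_{e'}.$$

Thus $\omega_e$ enters only through the sheets of sets $X\subseteq Y$, which are part of $Z$, and through the schedules $L_{e,Q}$ inside these passes. If $Q\in\mathcal F_e$, that schedule is also part of $Z$.

Otherwise we are in Scheme H, and $d_{e'}<|Q|\le d_e$. Let $e^*$ be the epoch of the $|Q|$-th strike. It depends only on $Q$ and $\eta$, and it satisfies $e'\le e^*<e$. By (4), the schedule $L_{e,Q}$ and the pad $A^e_{e^*,Q}$ enter the listed secrets only through the sum

$$L_{e,Q}\oplus A^e_{e^*,Q}.$$

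Indeed, $A_{e^*}$ itself is not on the list. These pads are distinct for distinct $Q$, uniform, and independent of all plans, all other pads and $\Xi_e$. Averaging over them removes the dependence on every such $L_{e,Q}$. Averaging over the remaining variables proves the lemma. ■

**Lemma 10:** The probability that $Y$ is admissible and some epoch $e$ is not good for $(Y,\mathcal F_e)$ is at most $\delta$.

*Proof:* Fix a pair $(Y,\mathcal F)$ with $Y$ admissible. Let $\gamma(z)$ be the largest probability, given $Z=z$, that an epoch is not good, over all jammers of the kind allowed in Lemma 8. Choosing a maximizer for each $z$ gives another such jammer. Hence $\mathbb E\gamma(Z)\le\epsilon_0$.

If $Y$ is admissible and $e$ is the first epoch that is not good, then $\mathcal H_e$ is regular, by (G1). Fix a regular view $\eta$ that gives the pair $(Y,\mathcal F)$ in epoch $e$. Condition on $\mathcal H_e=\eta$, on $\Xi_e$ and on $Z$. By Lemma 9 and Bayes' rule, $\omega_e$ has the same law as it has given $Z$ alone. All packet contents in the epoch are now fixed, so the real jammer's actions are functions of the sender's earlier channels in the epoch. Therefore

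$$\Pr[\mathcal H_e=\eta,\ \text{epoch } e\text{ is not good}]\le\mathbb E\big[\mathbf 1\{\mathcal H_e=\eta\}\,\gamma(Z)\big].$$

Summing over these views gives at most $\epsilon_0$. There are at most $2^N(N+1)$ possible pairs $(Y,\mathcal F_e)$ and $M$ epochs. The choice of $\epsilon_0$ completes the proof. ■

### D. Completion of the proof

By Lemmas 7 and 10, with probability at least $1-2\delta$, the receiver holds a kit $X^*$ disjoint from $Y$ and every epoch is good. Assume this from now on.

We show by induction that the receiver holds a pass in every epoch. It starts with $K_{1,X^*}$. Suppose that it uses a pass of level $i$ in epoch $e$. Every schedule lists the whole bulk, so the receiver obtains the gains $g^i_t$ there. Its sheet also lets it obtain these gains on all groups of the links $(Q,X^*)$. There are two cases.

*Case 1: The bulk average is at least $v-\delta$.* The receiver obtains at least

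$$(v-\delta)(1-\delta/k_r)W\ge(v-2\delta)W$$

data packets, and hence at least $h_2$. It therefore knows $A_e$, which in Scheme F is zero anyway. It renews its pass.

*Case 2: The bulk average is less than $v-\delta$.* Take $Q\in\mathcal F_e$ from (G2). The receiver guesses every address bit of $(Q,X^*)$ correctly. This link is closed, so by (G1) at least $h_1$ shares arrive. The receiver obtains $K_{e+1,Q\cup X^*}$.

This completes the induction. It remains to count the epochs in which the rate can be low.

In Scheme H, a strike cannot fall under Case 1. So at every strike, (G2) gives $\mathcal F_e\ne\emptyset$, and hence $d_e<|Y|$. There are thus at most $|Y|<N$ strikes. In every other epoch, at least $h_2$ data packets are unjammed, and at most $k\cdot\delta W/k_r\le\delta W$ of them lie outside the bulk. The receiver obtains at least $(v-3\delta)W$ packets in such an epoch.

In Scheme F, passes are always renewed, and Case 2 gives a pass of level at least $i+1$. A set of level $i$ has $(i+1)a\le N$ elements, so Case 2 occurs at most $N$ times. Every other epoch delivers at least $(v-2\delta)W$ packets.

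In both schemes, the number of payload packets received is at least

$$(M-N)(v-3\delta)W\ \ge\ (1-\delta)(v-3\delta)MW\ \ge\ \frac{1-\delta}{1+\delta}(v-3\delta)T_0.\qquad■$$
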